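# A Short Proof of the General Reduction for Correlated Aggregates Over a Data Stream

Claude

*Autonomous unpublished manuscript*

**Abstract**—A correlated aggregate query on a stream of pairs $(x,y)$ asks for a statistic $f$ of the identifiers $x$ whose attribute satisfies $y\le c$, where $c$ is revealed only at query time. For bounded integer attributes and normalized, superadditive, smooth $f$, Tirthapura and Woodruff reduced this problem to sketching $f$ over a whole stream. We give a simpler proof, with the same space bound and error guarantee. The summary is a set of short sorted lists that all obey one update rule. Sketches are copied and never merged, a query returns a maximum, and the accuracy analysis looks at a single list.

The original proof applies a sketch's guarantee at the moment its estimate crosses a threshold, and so does ours. In a separate section we remove this convention, at the cost of a constant factor that depends on $f$.

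## I. Introduction

Let $S=(x_1,y_1),\dots,(x_n,y_n)$ be a stream in which each $x_i$ is an identifier and each $y_i$ is an integer in $[0,y_{max}]$. For a function $f$ on multisets, the *correlated aggregate* with cutoff $c$ is

$$f(S,c)=f(\{x_i \mid y_i\le c\}).$$

The task is to summarize $S$ in one pass, without knowing $c$, so that $f(S,c)$ can later be estimated with small relative error. For example, a service may log the client and the latency of each request. An operator may then ask how skewed the clients are among the requests that met some deadline, and choose the deadline after the fact.

The main theorem of Tirthapura and Woodruff [1, Theorems 1 and 2] covers every $f$ that satisfies the normalization and Conditions I–V of Section II. It achieves relative error $\epsilon$ with probability $1-\delta$, using

$$O\!\left(\frac{c_1(h)\,\log f_{max}}{c_2(\epsilon/2)}\cdot len\right)\ \text{bits}. \tag{1}$$

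Here $f_{max}$ bounds $f$, the functions $c_1,c_2$ measure its smoothness, and $h=\lceil\log(y_{max}+1)\rceil$ is the depth written $\log y_{max}$ in [1]. The quantity $len$ is the size of one sketch for $f$ with error and failure probability

$$\upsilon=\frac{\epsilon}{2},\qquad \gamma=\frac{\delta}{4y_{max}(2+\log f_{max})}. \tag{2}$$

### A. Contributions

*a) A Simpler Proof:* The construction in [1] has a tree of dyadic buckets at each level, a special level of singletons, and a record of where each level has discarded buckets. A query selects a level from these records and composes its sketches. The analysis shows that the selection cannot fail, bounds the error at the selected level, and bounds the answer from below by counting internal tree nodes one level down.

We prove (1) without this machinery, using three changes.

1. When an interval splits, its pieces inherit a *copy* of a sketch of the items to their left. Closed buckets can be forgotten, so there is no tree and no composition.
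2. An interval is cut both at its midpoint and *at the item that caused the split*. That item is then never lost. Overshooting a threshold is harmless, and no special level is needed.
3. Every candidate answer comes from a subset of the queried items, so we return the *largest* candidate. No level is selected, and we may analyze one level determined by the input.

What remains is a union bound and two short counting arguments. The proof also shows that the sketches need not be mergeable. In exchange, an update may touch every interval of a level. The theorem makes no claim about time, and we do not reprove the update-time bounds of [1].

*b) A Weaker Guarantee Suffices:* Lemma 1 of [1] applies the guarantee of a sketch to a set whose end point is chosen by that same sketch. Section II is a complete proof under this convention. The convention does not follow from a guarantee for each fixed input. Section III, which has no counterpart in [1], obtains (1) from the fixed-input guarantee alone, with a hidden constant depending on $c_1(2)$.

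### B. Related Work

Gehrke *et al.* [2] began the study of correlated aggregates on streams. For sums, Ananthakrishna *et al.* [3] obtained additive error and Xu *et al.* [4] obtained relative error. The work closest to ours is [1], and we know of no different proof of its general reduction.

Several of our ingredients are borrowed. Geometric thresholds, halving a full interval, and dropping the farthest intervals come from Busch and Tirthapura [5], by way of [1]. Charging the error to one interval per depth is the analysis of the q-digest [6], which Cormode *et al.* [7] applied to out-of-order streams. Conditions II–IV play the same roles here as in [1]. The smooth histograms of Braverman and Ostrovsky [8] keep sketches of nested sets and answer from just one of them, in the setting of in-order sliding windows.

Replacing a sketch by an independent one once it has influenced the algorithm is the idea behind the sketch switching of Ben-Eliezer *et al.* [9]. The gap between accuracy at a fixed time and accuracy at all times has been studied for frequency moments in [10], [11].

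**Roadmap:** Section II contains the algorithm, its proof, and the application to frequency moments. Section III treats sketches that are guaranteed only on fixed inputs.

## II. Correlated Estimation of Smooth Statistics

All sets are multisets, unions add multiplicities, and logarithms are in base 2. The stream and the query do not depend on the algorithm's random bits. The algorithm knows $y_{max}\ge1$ and a bound $f_{max}\ge 2$ on $f(S,\cdot)$.

We normalize $f$ so that $f(\emptyset)=0$ and $f(\{x\})\ge1$ for all $x$. Some scale must be fixed for $\log f_{max}$ to be meaningful, and [1] uses one tacitly in its Lemma 5.

**Definition 1:** An estimate $X$ of $Y$ is *$\upsilon$-accurate* if $|X-Y|\le\upsilon Y$. It is an *$(\upsilon,\gamma)$-estimator* if it is $\upsilon$-accurate with probability at least $1-\gamma$.

The conditions of [1] are as follows, where $c_1$ and $c_2$ are positive functions.

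- **I.** $f(R)\le \mathrm{poly}(|R|)$.
- **II.** $f(R_1\cup R_2)\ge f(R_1)+f(R_2)$.
- **III.** If $f(R_1),\dots,f(R_j)\le\beta$, then $f(R_1\cup\dots\cup R_j)\le c_1(j)\,\beta$.
- **IV.** For $0<\epsilon<1$, if $B\subseteq A$ and $f(B)\le c_2(\epsilon)f(A)$, then $f(A-B)\ge(1-\epsilon)f(A)$.
- **V.** For all $\upsilon,\gamma\in(0,1)$ there is a sketch of $R$ that yields an $(\upsilon,\gamma)$-estimator of $f(R)$. The sketch of a union can be computed from the sketches of its parts.

Condition I serves only to make $\log f_{max}=O(\log n)$. Condition II implies that $f$ is monotone and that $f(R)\ge|R|$. We use the second part of Condition V only to insert one item into a sketch. The size $len$ includes the sketch's random seed and, as in [1], is large enough to hold two values of $y$.

In [1], a bucket stops accepting items when its own estimate reaches a threshold, and Condition V is applied to what it then holds. The condition is thus used in the following form, which we adopt in this section.

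> **Stopped guarantee.** Feed a fixed sequence to a new sketch until the estimate reaches a fixed threshold or the sequence ends. With probability at least $1-\gamma$, the final estimate is $\upsilon$-accurate for the items that were fed.

### A. Algorithm Description

Fix $\epsilon,\delta\in(0,1)$. All sketches have the parameters (2), and "accurate" means $\upsilon$-accurate, where $\upsilon<1/2$. Let

$$\eta=\frac{c_2(\epsilon/2)}{c_1(h)},\qquad \alpha=\left\lceil \frac{15}{\eta}\right\rceil,\qquad L=1+\lfloor\log f_{max}\rfloor .$$

Conditions II and III, applied to $h$ copies of one item, give $c_1(h)\ge h$. Condition IV with $B=A\neq\emptyset$ gives $c_2(\epsilon/2)<1$. Hence $1\le h\le1/\eta$.

There are $L$ levels $\ell=0,\dots,L-1$, with thresholds $\theta_\ell=\eta2^\ell$. Each level is a sorted list of disjoint integer intervals, called *cells*. A cell $[a,b]$ holds two sketches:

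- a *prefix sketch*, which receives the arriving items with $y\le a$;
- a *gauge*, which receives the arriving items with $a<y\le b$.

Each level starts as the single cell $[0,y_{max}]$ with two independent empty sketches. Every new gauge is empty and uses fresh random bits.

---

**Algorithm 1:** Processing $(x,y)$ at each level $\ell$

1. If some cell $[a,b]$ has $a<y\le b$, insert $x$ into its gauge. If the gauge's estimate is now at least $\theta_\ell/2$, the gauge *rings*.
2. If it rang, cut $[a,b]$ just before $y$ and just before the midpoint $\lceil (a+b)/2\rceil$. Replace the cell by the two or three pieces. Give each piece a copy of the old prefix sketch and a new gauge. Keep only the first $\alpha$ cells of the list.
3. Insert $x$ into the prefix sketch of every cell whose left endpoint is at least $y$.

---

**Algorithm 2:** Answering a query $c\in\{0,\dots,y_{max}\}$

Each level has at most one cell containing $c$. Return the largest estimate given by the prefix sketches of these cells, or $0$ if there is no such cell.

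---

A real cutoff $c\ge0$ is first replaced by $\min(\lfloor c\rfloor,y_{max})$.

**Theorem 1 (Space Complexity):** The summary uses the space (1), with an absolute hidden constant.

*Proof:* It has at most $\alpha L=O(\eta^{-1}\log f_{max})$ cells, each with two endpoints and two sketches. ∎

### B. Algorithm Correctness

The *content* of a sketch is the set of items it summarizes, including those inherited by copying. The *quiet* items of a gauge are its content without the item, if any, on which it rings.

**Definition 2:** A gauge of level $\ell$ is *good* if its set of quiet items has $f\le\theta_\ell$ and, should it ring, its content has $f\ge\theta_\ell/3$.

**Lemma 1:** For each level $\ell$, all its gauges are good with probability at least $1-y_{max}\gamma$.

*Proof:* A one-point cell has an empty gauge, which is good. Any other cell contains both $m-1$ and $m$, where $m$ is its midpoint, and none of its descendants contains both. These cells therefore have distinct midpoints in $\{1,\dots,y_{max}\}$, so at most $y_{max}$ of them are ever created.

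Condition on the history up to the creation of such a cell $[a,b]$. The later items with $a<y\le b$ form a fixed sequence. Truncate it to its shortest prefix with $f>\theta_\ell$, if there is one, and apply the stopped guarantee with threshold $\theta_\ell/2$. With probability at least $1-\gamma$ the final estimate is accurate. There are then two cases.

- The estimate is at least $\theta_\ell/2$. The gauge rings here, and its content has $f\ge\theta_\ell/3$. Its quiet items form a proper prefix of the truncated sequence, so they have $f\le\theta_\ell$.
- The estimate is below $\theta_\ell/2$. The whole sequence was fed and has $f<\theta_\ell$. So there was no truncation, and the gauge never rings.

In both cases the gauge is good, and it remains good if its cell is dropped early. A union bound completes the proof. ∎

Fix a query $c$, and let $A=\{x_i\mid y_i\le c\}$. If $A\ne\emptyset$, let $\ell^*=\lfloor\log f(A)\rfloor$ and $\theta=\theta_{\ell^*}$. This level depends only on the input, and

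$$\eta f(A)/2<\theta\le\eta f(A). \tag{3}$$

A cell with at most $2^j$ points splits into cells with at most $2^{j-1}$ points. Hence, over the whole history of a level,

$$\text{at most $h$ cells with two or more points contain $c$.} \tag{4}$$

**Lemma 2:** If $A\neq\emptyset$ and all gauges of level $\ell^*$ are good, this level never drops the cell containing $c$.

*Proof:* The position of this cell in the list starts at 1. It changes only when a cell containing $c$, or lying to the left of $c$, splits. It then grows by at most 2.

By (4), there are at most $h$ splits of the first kind. Suppose there are $s$ of the second kind. An item enters at most one gauge per level, so the contents of these $s$ gauges are disjoint parts of $A$. Condition II gives $s\theta/3\le f(A)$, and so $s<6/\eta$ by (3). The position is therefore at most $1+2h+12/\eta\le\alpha$. ∎

**Lemma 3:** At any level, the content $P$ of the prefix sketch of a cell containing $c$ satisfies $P\subseteq A$. At level $\ell^*$, under the hypotheses of Lemma 2, $f(P)\ge(1-\epsilon/2)f(A)$ at query time.

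*Proof:* This cell and its ancestors have left endpoints at most $c$, so $P\subseteq A$.

Now take an item $(x,y)$ with $y\le c$. Let $[a,b]$ be the cell of level $\ell^*$ that contains $c$ when the item arrives. If $y\le a$, Step 3 puts $x$ into $P$. Otherwise $x$ enters the gauge of $[a,b]$. If the gauge rings, the cut just before $y$ gives the new cell containing $c$ a left endpoint of at least $y$, and Step 3 again puts $x$ into $P$.

Thus $A-P$ consists of quiet items of the at most $h$ cells in (4). By monotonicity, Condition III and (3),

$$f(A-P)\le c_1(h)\,\theta\le c_2(\epsilon/2)f(A).$$

Apply Condition IV with $B=A-P$. ∎

**Theorem 2:** Let $f$ be normalized and satisfy Conditions I–V, with the stopped guarantee. For every stream $S$ and query $c$, Algorithm 2 returns an $(\epsilon,\delta)$-estimator of $f(S,c)$.

*Proof:* Fix the random bits of all gauges. This fixes the cells and the contents of the prefix sketches, whose own bits are independent of the gauges. Each of the at most $L$ estimates compared in Algorithm 2 is therefore inaccurate with probability at most $\gamma$.

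Suppose all of them are accurate. Since $P\subseteq A$ at every level, the output is at most $(1+\epsilon/2)f(A)$. In particular, it is $0$ if $A=\emptyset$. If $A\ne\emptyset$, suppose also that the gauges of level $\ell^*$ are good. By Lemmas 2 and 3, the output is at least $(1-\epsilon/2)^2f(A)\ge(1-\epsilon)f(A)$.

By Lemma 1, the total failure probability is at most $(L+y_{max})\gamma\le\delta$. ∎

### C. Frequency Moments $F_k$

Let $F_k(R)$ be the sum of the $k$-th powers of the multiplicities in $R$.

**Theorem 3:** Fix $k\ge2$. For streams of length at most $n$ with identifiers in $\{1,\dots,m\}$, correlated $F_k$ has an $(\epsilon,\delta)$-estimator using $m^{1-2/k}\,\mathrm{poly}(\epsilon^{-1},\log(mn\,y_{max}/\delta))$ bits.

*Proof:* Conditions I and II are immediate, with $f_{max}=n^k$. Since $F_k^{1/k}$ is a norm of the frequency vector, the triangle inequality gives Condition III with $c_1(j)=j^k$. It also gives Condition IV with $c_2(\epsilon)=(\epsilon/k)^k$, because $(1-\epsilon/k)^k\ge1-\epsilon$.

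There is a one-pass $(\upsilon,\gamma)$-estimator of $F_k$ using $m^{1-2/k}\,\mathrm{poly}(\upsilon^{-1},\log(mn/\gamma))$ bits, by [12] for $k=2$ and [13] for $k>2$. With failure probability $\gamma/n$ in place of $\gamma$, it has the stopped guarantee by a union bound over prefixes. Theorems 1 and 2 now apply. ∎

## III. Sketches With a Fixed-Input Guarantee

Suppose Condition V is promised only for each fixed set $R$. The stopped guarantee can then fail. Take $f(R)=|R|$, and let the sketch be an exact counter that reports a huge value whenever $|R|$ lies in one random residue class modulo $\lceil1/\gamma\rceil$. It errs on each fixed set with probability at most $\gamma$, yet it reaches any threshold within $\lceil1/\gamma\rceil$ insertions. Neither Lemma 1 of [1] nor our Lemma 1 holds for it.

Since $\gamma\le1/8$, the median of $r$ independent sketches is inaccurate with probability at most $2^r\gamma^{r/2}\le\gamma^{r/6}$. Hence

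$$\text{failure probability }\gamma/T\text{ costs }O\!\left(1+\frac{\log T}{\log(1/\gamma)}\right)\text{ sketches.} \tag{5}$$

Taking $T=f_{max}\ge n$ restores the stopped guarantee, and this preserves (1) whenever $f_{max}\le(y_{max}/\delta)^{O(1)}$. To preserve (1) for all parameters, we consult the gauges less often.

### A. Scheduling the Gauges

Let $\kappa=c_1(2)\ge2$, $N=y_{max}L$ and $d=\lceil\log L\rceil$, and increase $\alpha$ to $\lceil15\kappa/\eta\rceil$. By the midpoint count in Lemma 1, at most $N$ gauges ever receive an item.

Take a complete binary tree with leaves $0,\dots,2^d-1$ at height 0. Each node holds a sketch called a *clock*. Attach the gauges of level $\ell$ as children of leaf $\ell$. We call clocks and gauges *watchers*, and give each a *capacity* $\tau$.

- A gauge of level $\ell$ has capacity $\theta_\ell$.
- A clock at height $i$ with leftmost leaf $\ell$ has capacity $\eta2^\ell/\kappa^{i+1}$.

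The parent of a watcher of capacity $\tau$ thus has capacity at most $\tau/\kappa$.

Step 1 of Algorithm 1 changes as follows. An item enters the same gauges as before, and also enters, once, each clock above them. These watchers are then processed from the root down. A watcher *reads* its estimate if it is the root, or if its parent node has rung since the watcher's last reading (or since its creation, if it has not yet read). One flag bit records this. The watcher *rings* if it reads a value of at least $\tau/(2\kappa)$.

A ringing gauge splits its cell as before. A ringing clock is replaced by an empty clock with fresh random bits. Quiet items of clocks are defined as for gauges.

Finally, let $e=\lceil\log N\rceil$, $M=\lceil4\kappa^{2e+2}\rceil$ and $T_i=M\,2^{2^{i+1}}$. Using (5), give each gauge failure probability $\gamma/(2M)$, and each clock at height $i$ failure probability $\gamma/(4T_i^2)$.

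### B. Correctness and Space

**Lemma 4:** Suppose all readings on some prefix of the stream are accurate. Then on that prefix:

1. the quiet items of a watcher of capacity $\tau$ have $f\le\tau$;
2. its content when it rings has $f\ge\tau/(3\kappa)$;
3. a node at height $i$ rings fewer than $M\,2^{2^i}$ times.

*Proof:* Part 2 follows directly from accuracy.

For part 1, use induction on time and from the root down. At creation, or after a reading without a ring, the content has $f\le\tau/\kappa$. If the watcher takes an item without reading, everything it has taken since that moment is quiet in the current parent clock, and so has $f\le\tau/\kappa$. By Condition III, the union of these two sets has $f\le\tau$.

For part 3, let $\ell$ be the node's leftmost leaf. Each item it receives enters some gauge below it. Applying Condition III pairwise in $e$ rounds shows that the quiet items of all these gauges together have $f\le\kappa^e2^{2^i}\eta2^\ell$. The contents at successive rings of the node are disjoint, and at most $N$ of them include an item on which a gauge rang. By part 2 and Condition II, at most $3\kappa^{e+i+2}2^{2^i}$ others exist. The claim follows because $i\le d\le e$ and $N\le\kappa^e$. ∎

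**Lemma 5:** All readings are accurate with probability at least $1-(N+L)\gamma$.

*Proof:* Consider the first item on which some reading is inaccurate. Lemma 4 holds before this item. A watcher other than the root reads at most once per ring of its parent node, and the root reads at most $n\le f_{max}<T_d$ times. The inaccurate reading is therefore

- one of the first $2M$ readings of a gauge, or
- one of the first $T_i$ readings of one of the first $T_i$ clocks at a node of height $i$.

Name each gauge by its level and midpoint, and each clock by its node and serial number. Fix one watcher and all random bits other than its own. Until it rings, its bits have no effect on the run. The sets on which it reads therefore form an initial segment of a fixed sequence, namely the sequence from the run in which it is forbidden to ring. By the fixed-input guarantee, the chance that its $j$-th reading occurs and is inaccurate is at most its failure probability.

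A union bound gives $\gamma$ for each of at most $N$ gauges, and $\gamma/4$ for each of fewer than $4L$ nodes. ∎

**Theorem 4:** Let $f$ be normalized and satisfy Conditions I–V, with the sketch guaranteed only on fixed inputs. There is a one-pass summary that gives an $(\epsilon,\delta)$-estimator of $f(S,c)$ for any query $c$. It uses the space (1), where $len$ has the parameters (2) and the hidden constant depends only on $c_1(2)$.

*Proof:* When all readings are accurate, Lemma 4 makes every gauge good, with $3\kappa$ in place of $3$ in Definition 2. The position bound in Lemma 2 becomes $1+2h+12\kappa/\eta\le\alpha$, and Lemma 3 is unchanged. The proof of Theorem 2 now applies, fixing the bits of all watchers and using Lemma 5 in place of Lemma 1. The failure probability is at most $(N+2L)\gamma\le\delta$.

For the space, $2N\le1/\gamma$ implies that $\log M$ and $d+1$ are both $O(\log(1/\gamma))$. By (5), a gauge costs $O(1)$ sketches, and the clocks together cost

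$$\sum_{i=0}^{d}2^{d-i}\cdot O\!\left(1+\frac{2^i}{\log(1/\gamma)}\right)=O\!\left(2^d+\frac{2^d(d+1)}{\log(1/\gamma)}\right)=O(L)$$

sketches. The total is $O(\alpha L\cdot len)$ bits. ∎
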